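# Universal Operators for Learning Invariant Distributions from Incomplete Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can be trained from measurements $y=Ax$ alone when the data are low dimensional and have a known symmetry. Existing guarantees fix the data model first and then hold for almost every $A$, so they certify no particular operator. This paper settles whether one operator can serve all models at once. For band-limited signals with $c$ channels under continuous translations, we give an explicit operator with $c(k+1)$ rows. It preserves the Jensen-Shannon divergence and the total variation distance exactly, between every invariant distribution of dimension at most $k$ and every other invariant distribution. With one row fewer, every operator sends some such pair with disjoint supports to an arbitrarily close pair. We also construct universal operators for every connected compact group, and show that no incomplete operator is universal for a finite group.

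## 1. Introduction

In many imaging problems clean signals are never observed. One sees $y=Ax$, where $x\in\mathbb R^n$ is drawn from an unknown distribution $P$ and $A$ is a fixed matrix with $m<n$ rows. A generator with law $Q$ can still be trained by matching the measured distributions $AQ$ and $AP$, as in AmbientGAN (Bora et al., 2018). This is useful only if $AQ=AP$ implies $Q=P$. Since training is never exact, a small loss between $AQ$ and $AP$ should also imply a small loss between $Q$ and $P$. Neither implication holds without prior knowledge, because mass can be moved along $\ker A$ unnoticed.

Equivariant imaging (Chen et al., 2021) takes the prior knowledge to be invariance under a group $G$. Chen et al. show that the matrices $Ag$, $g\in G$, must jointly have rank $n$. They point out that a single pixel passes this test for shifts, although it may be too little to learn a complex model. Tachella et al. (2023, Theorem 9) give a sufficient condition for compact cyclic groups, which is also the guarantee presented in the survey of Tachella & Davies (2026). Each invariant set of box-counting dimension $k$ is identified by almost every $A$ with $m>2k+c+1$, where $c$ is the largest multiplicity of the action. They conjecture a similar statement for all compact groups.

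In both the theorem and the conjecture, the exceptional operators depend on the unknown model. An instrument is built before its data are known, and these statements do not say whether a given instrument will work. This leaves a basic question open: *is there an incomplete operator that identifies every low dimensional invariant distribution, and how many rows does it need?* In compressed sensing, uniform guarantees come from counting the parameters of a known model. Here the unknown models form an infinite dimensional family, and no such count is available.

We show that the answer is yes for continuous symmetries and no for finite ones. For scalar translation-invariant signals, the value and the first $k$ derivatives at one point suffice. These are $k+1$ explicit measurements, compared with $2k+3$ generic ones, and they lose none of the Jensen-Shannon divergence. We assume no smoothness of the data model and no bound on the dimension of the generator. With $c$ channels, the exact number of rows needed for this property is $c(k+1)$. Even bare identification needs $c\lfloor k/2\rfloor$ rows, so no bound of order $k+c$ can hold uniformly.

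Derivative coordinates go back to Takens (1981). For a smooth system, it is classical that the higher derivatives are determined once one derivative is a smooth function of the lower ones. For general measures, slightly more than $k$ measurements are known to give almost sure injectivity when the matrix is generic (Alberti et al., 2019) or the observable is perturbed (Barański et al., 2020). There too the exceptional set depends on the measure. Our main step is an almost sure injectivity theorem that needs no perturbation. It combines the restricted projection estimate of Gan et al. (2024) with a tangency argument. The geometry behind that argument, that tangent curves stay $\delta$-close for a time $\sqrt\delta$, is familiar from Wolff (2000).

## 2. Preliminaries and Definitions

All measures are Borel, all balls are closed, and $k\ge0$ is an integer. We write $AP$ for the law of $Ax$ when $x\sim P$. Dimension means Hausdorff dimension, and $\dim P\le k$ means that $P(X)=1$ for some Borel set $X$ of dimension at most $k$. This covers manifolds, fractals, and all locally Lipschitz generators with $k$ latent variables.

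With $\mu=\frac12(P+Q)$ and $\phi=dP/d\mu$, the total variation distance and the Jensen-Shannon divergence are

$$
\operatorname{TV}(P,Q)=\int|\phi-1|\,d\mu,\qquad
\operatorname{JSD}(P,Q)=\frac12\int\big[\phi\log \phi+(2-\phi)\log(2-\phi)\big]\,d\mu. \tag{1}
$$

For mutually singular distributions they take their largest values, $1$ and $\log 2$.

Let $G$ be a compact group of orthogonal $n\times n$ matrices. It is a Lie group. We denote its identity component by $G^\circ$, its Lie algebra by $\mathfrak g$, and its dimension by $q$. A distribution is *invariant* if $gP=P$ for all $g\in G$.

Suppose the irreducible representations of $G^\circ$ in $\mathbb C^n$ have dimensions $s_j$ and multiplicities $c_j$. We set $c^\circ=\max_j c_j/s_j$. This is the ratio of Tachella et al. (2023), computed for $G^\circ$ instead of $G$. For a finite group, $c^\circ=n$.

**Definition 2.1 (Universal operators).** An operator $A$ is *$k$-identifying* for $G$ if $AP=AQ$ implies $P=Q$, for all invariant $P$ with $\dim P\le k$ and all invariant $Q$. It is *$k$-lossless* for $G$ if all such pairs satisfy

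$$
\operatorname{TV}(AP,AQ)=\operatorname{TV}(P,Q),\qquad \operatorname{JSD}(AP,AQ)=\operatorname{JSD}(P,Q). \tag{2}
$$

Lossless operators are identifying. It matters that the definition uses measured distributions rather than measured sets. If $0\ne u\in\ker A$, the invariant sets $Gu$ and $Gu\cup\{0\}$ have the same image, so no incomplete operator is universal for sets.

Our main example is the *translation model*. Its signals are the trigonometric polynomials $x:(\mathbb R/2\pi\mathbb Z)^D\to\mathbb R^c$ with frequencies in $\{-N,\dots,N\}^D$, with the $L^2$ inner product. The group consists of all translations. Here $n=c(2N+1)^D$ and $c^\circ=c$.

## 3. Lossless Operators

The main theorem needs much less than invariance. Let $a_1,\dots,a_r\in\mathbb R^n$, and let $L_1,\dots,L_r$ be arbitrary real $n\times n$ matrices.

**Definition 3.1 (Spread along a flow).** A measure $\mu$ is *spread along $L$* if $\mu(E)=0$ for every Borel set $E$ such that $\{t\in\mathbb R:e^{tL}x\in E\}$ is Lebesgue null for every $x$.

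By Fubini's theorem, a measure invariant under the flow $e^{tL}$ is spread along $L$. So is the law of $e^{\tau L}x_0$ whenever $\tau$ has a conditional density given $x_0$. Thus an arbitrarily small random jitter, of unknown law, is enough. We use three assumptions.

**Assumption A:** If $a_i^\top e^{tL_i}u=0$ for all $t$ and all $i$, then $u=0$.

**Assumption B:** The row space of $A$ contains $a_i^\top L_i^{\,j}$ for all $i$ and all $0\le j\le k$.

**Assumption C:** $P$ and $Q$ are spread along every $L_i$, and $\dim P\le k$.

Assumption A is a rank condition of the kind introduced by Chen et al. (2021). Assumption B adds $k$ derivatives of each measurement along its flow. Both can be checked by linear algebra, without reference to the data.

**Theorem 3.1.** *Under Assumptions A, B and C, the equalities (2) hold. Moreover, there is a Borel map $\Psi$ with $\Psi(Ax)=x$ for $P$-almost every $x$.*

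For example, let $L$ be tridiagonal with no zero on its superdiagonal, such as a finite difference generator of transport or blur, and let $a=e_1$. Then Assumptions A and B hold for the mask that keeps the first $k+1$ pixels. For compact groups the theorem gives the following.

**Corollary 3.1.** *Every compact group has a $k$-lossless operator with at most $\lceil c^\circ\rceil\binom{k+q}{q}$ rows. If $G^\circ$ is abelian, $c^\circ(k+1)$ rows suffice. In the translation model one can take*

$$
Ax=\big(x(0),\ \partial_\omega x(0),\ \dots,\ \partial_\omega^k x(0)\big)\in\mathbb R^{c(k+1)}, \tag{3}
$$

*where $\omega\in\mathbb R^D$ is any direction with rationally independent coordinates.*

The operator (3) does not depend on the bandwidth $N$. Because distances are preserved exactly, the usual bound for selecting a generator from clean samples also holds for measurements.

**Corollary 3.2.** *Let $A$ be $k$-lossless, and let $P,Q_1,\dots,Q_M$ be invariant with $\dim P\le k$. From $s$ independent samples of $AP$ one can select $\widehat Q$ among the $Q_i$ so that, with probability at least $1-\eta$,*

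$$
\operatorname{TV}(P,\widehat Q)\le 3\min_i \operatorname{TV}(P,Q_i)+O\Big(\sqrt{\log(2M/\eta)/s}\Big).
$$

Theorem 3.1 follows from a result about arbitrary measures, with no symmetry. Call a smooth curve $\gamma:[0,1]\to\mathbb R^d$ *nondegenerate* if $\gamma(t),\gamma'(t),\dots,\gamma^{(d-1)}(t)$ are linearly independent for every $t$. Set

$$
f_x(t)=\langle\gamma(t),x\rangle,\qquad J_t^\ell x=\big(f_x(t),f_x'(t),\dots,f_x^{(\ell-1)}(t)\big)\in\mathbb R^\ell .
$$

**Definition 3.2 (Faithful maps).** A map $J$ is *$k$-faithful* for $\mu$ if, for every set $X$ of dimension at most $k$, there is a Borel set $\Omega$ of full $\mu$-measure such that

$$
x\in X\cap\Omega,\quad x'\in\Omega,\quad Jx=Jx'\quad\Longrightarrow\quad x=x'.
$$

**Theorem 3.2.** *Let $\gamma$ be nondegenerate, let $k<d$, and let $\mu$ be any probability measure on $\mathbb R^d$. Then $J_t^{k+1}$ is $k$-faithful for $\mu$ for almost every $t\in[0,1]$.*

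The idea of the proof is as follows. If injectivity fails, a typical graph $f_x$ touches other graphs at many times, to some order $p\ge k+1$. Each of these partners stays $\delta$-close to $f_x$, along with its first $p-2$ derivatives, for a time $\sqrt\delta$. Partners that touch at well separated times are themselves well separated. So $J_t^{p-1}$ sends about $\delta^{-1/2}$ separate pieces of $\mu$ into one ball of radius about $\delta$, and loses half a dimension. The estimate of Gan et al. (2024) rules this out.

The exceptional times in Theorem 3.2 still depend on $\mu$. Symmetry removes this dependence: if the flow preserves the null sets of $\mu$, then one good time makes every time good.

## 4. Lower Bounds

We now ask how many rows any universal operator must have, whether or not it is built from derivatives.

### 4.1 Translations

The next theorem shows that the guarantee is lost completely as soon as $m$ drops below $c(k+1)$.

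**Theorem 4.1.** *Consider the translation model with $N\ge k$, and let $A$ be any operator with $m$ rows.*

*(a) If $m<c(k+1)$, then for every $\varepsilon>0$ there are invariant $P,Q$ on disjoint spheres of dimension at most $k$, with $\operatorname{TV}(AP,AQ)<\varepsilon$ and $\operatorname{JSD}(AP,AQ)<\varepsilon$.*

*(b) If $m<c\lfloor k/2\rfloor$, there are mutually singular, compactly supported, invariant $P,Q$ of dimension at most $k$ with $AP=AQ$.*

Together with Corollary 3.1, this shows that the smallest $k$-lossless operator has exactly $c(k+1)$ rows. The smallest $k$-identifying operator has between $c\lfloor k/2\rfloor$ and $c(k+1)$ rows.

Part (a) separates two supports by a small dilation. Lui et al. (2017) use a small translation in the same way, to show that a small Wasserstein distance does not force supports to overlap.

### 4.2 Finite and Disconnected Groups

Finite groups help when the operator is generic relative to the model (Tachella et al., 2023). They cannot make an incomplete operator universal.

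**Proposition 4.1.** *If $m<c^\circ$, there are mutually singular invariant $P,Q$, each supported on finitely many orbits, with $AP=AQ$. In particular, for a finite group no operator with $m<n$ is even $0$-identifying.*

The proof averages the classical construction of finite point configurations with equal projections (see Rényi, 1952; Heppes, 1956). Consequently, for every compact group and every $k\ge q$, the smallest universal operator in either sense has between $\lceil c^\circ\rceil$ and $\lceil c^\circ\rceil\binom{k+q}{q}$ rows.

## 5. Discussions and Future Work

With a lossless operator and an invariant generator, the Jensen-Shannon objective on measurements equals the objective on clean signals. Continuous and finite symmetries behave differently because a finite group offers only finitely many views, and a model can be arranged to hide from all of them.

The equalities (2) concern noiseless measurements. Identification survives independent additive noise of known law whose characteristic function has no zeros, since $AP$ can then be recovered by deconvolution. We prove no quantitative stability under noise, and high derivatives may be badly conditioned. We also make no claim about computational efficiency.

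Three questions remain. For bare identification in the translation model, our bounds differ by a factor of about two. For nonabelian groups, we do not know whether $O(\lceil c^\circ\rceil(k+1))$ rows always suffice. Finally, our proof uses the derivative structure in Assumption B, and we do not know whether a generic dense matrix with $c(k+1)$ rows is also universal for translations.

---

# Supplementary Materials

## 6. Proofs

The lower local dimension of a finite measure $\mu$ at $x$ is

$$
\underline d_\mu(x)=\liminf_{r\to0}\frac{\log\mu(B(x,r))}{\log r}.
$$

Its value is unchanged if $r$ is restricted to dyadic numbers $2^{-j}$. We use three standard facts (Falconer, 1997; Mattila, 1995).

- **(F1)** The Borel set $\{\underline d_\mu\le k\}$ has dimension at most $k$.
- **(F2)** A set of dimension at most $k$ meets $\{\underline d_\mu>k\}$ in a $\mu$-null set.
- **(F3)** If $\nu$ is the restriction of $\mu$ to a Borel set, then $\underline d_\nu=\underline d_\mu$ holds $\nu$-almost everywhere.

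Every set is also contained in a Borel set of the same dimension. We call $\nu$ *$\alpha$-Frostman* with constant $C_\nu$ if $\nu(B(x,r))\le C_\nu r^\alpha$ for all $x$ and $r>0$. Lebesgue measure on $[0,1]$ is denoted by $\lambda$, and $\Lambda_\delta=\delta\mathbb Z\cap[0,1]$ for dyadic $\delta$.

The one deep result we cite is the following.

**Theorem 6.1 (Gan et al., 2024, Theorem 2.1).** *Let $\gamma$ be nondegenerate, $1\le\ell\le d$ and $0<\alpha<\ell$. There is a constant $\kappa=\kappa(d)$, and for each $\varepsilon>0$ a constant $b=b(\gamma,\alpha,\varepsilon)>0$, with the following property. Let $\nu$ be an $\alpha$-Frostman measure on the unit ball. For each $t\in\Lambda_\delta$ let $\mathcal B_t$ be a finite family of $\delta$-balls in $\mathbb R^\ell$. Suppose that every $x\in\operatorname{supp}\nu$ satisfies $J_t^\ell x\in\bigcup\mathcal B_t$ for at least $\delta^{\varepsilon-1}$ values of $t\in\Lambda_\delta$. Then*

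$$
\sum_{t\in\Lambda_\delta}|\mathcal B_t|\ \ge\ b\,\frac{\nu(\mathbb R^d)}{C_\nu}\,\delta^{-1-\alpha+\kappa\sqrt\varepsilon}.
$$

Their curve is an antiderivative of $\gamma$, and they use preimages of $\delta$-cubes under the orthogonal projection onto the span of $\gamma(t),\dots,\gamma^{(\ell-1)}(t)$. That projection differs from $J_t^\ell$ by a uniformly bi-Lipschitz linear map, so only constants change.

**Lemma 6.1.** *Let $\nu$ be a compactly supported $\alpha$-Frostman measure on $\mathbb R^d$ and let $0\le\ell\le d$. Assume $\alpha=0$ or $0<\alpha<\ell$. Fix $\beta<\alpha$ and $K\ge1$, and set*

$$
H_\delta=\big\{(t,x):\ (J_t^\ell\nu)\big(B(J_t^\ell x,K\delta)\big)\ge\delta^\beta\big\}.
$$

*Then there are $C,\varepsilon>0$ such that $(\lambda\times\nu)(H_\delta)\le C\delta^\varepsilon$ for all small dyadic $\delta$.*

*Proof.* If $\alpha=0$, then $\delta^\beta\to\infty$ and $H_\delta$ is eventually empty. So let $\alpha>0$. After a rescaling, which changes only $K$ and $C_\nu$, we may assume that $\nu$ is supported in the unit ball.

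Let $(t,x)\in H_\delta$ with $x\in\operatorname{supp}\nu$, and let $t'\in\Lambda_\delta$ be nearest to $t$. Since $\|J_t^\ell-J_{t'}^\ell\|=O(\delta)$, there is a constant $K'$ such that $J_{t'}^\ell x$ lies in

$$
Y_{t'}=\big\{y:\ (J_{t'}^\ell\nu)(B(y,K'\delta))\ge\delta^\beta\big\}.
$$

Balls of radius $K'\delta$ around $\delta$-separated points have bounded overlap. Hence a maximal $\delta$-separated subset of $Y_{t'}$ has $O(\delta^{-\beta})$ points, and $Y_{t'}$ is covered by a family $\mathcal B_{t'}$ of $O(\delta^{-\beta})$ balls of radius $\delta$.

Choose $\varepsilon>0$ with $\varepsilon+\kappa\sqrt\varepsilon\le\alpha-\beta$. Let $E$ be the closed set of points $x$ with $J_{t'}^\ell x\in\bigcup\mathcal B_{t'}$ for at least $\delta^{\varepsilon-1}$ values of $t'$. Theorem 6.1, applied to $\nu|_E$, gives

$$
\nu(E)=O\big(\delta^{\alpha-\beta-\kappa\sqrt\varepsilon}\big)=O(\delta^\varepsilon).
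$$

For $x\in\operatorname{supp}\nu\setminus E$, the set $\{t:(t,x)\in H_\delta\}$ has length at most $\delta\cdot\delta^{\varepsilon-1}$. The claim follows by Fubini's theorem. ∎

**Theorem 6.2 (Theorem 3.2 in the main paper).** *For nondegenerate $\gamma$, $k<d$ and any probability measure $\mu$ on $\mathbb R^d$, the map $J_t^{k+1}$ is $k$-faithful for $\mu$ for almost every $t$.*

*Proof.* Let $X_0=\{\underline d_\mu\le k\}$ and $\mu_0=\mu|_{X_0}$. For $\alpha\ge0$ and an integer $R\ge1$, define the Borel set

$$
F_{\alpha,R}=\{x:\ |x|\le R,\ \ \mu(B(x,r))\le Rr^\alpha\ \text{ for all } r>0\}.
$$

The restriction of $\mu$ to $F_{\alpha,R}$ is $\alpha$-Frostman with constant $2^\alpha R$. If $\alpha=0$ or $\alpha<\underline d_\mu(x)$, then $x\in F_{\alpha,R}$ for all large $R$.

Steps 1 to 4 show that for almost every $t$, the map $J_t^{k+1}$ is injective on a set of full $\mu_0$-measure. Step 5 treats the rest of $\mu$.

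*Step 1: a measure on collisions.* We may assume $\mu_0\ne0$. Disintegrate $\lambda\times\mu_0$ over the map $(t,x)\mapsto(t,J_t^{k+1}x)$, and draw two points independently from each conditional measure. This gives a measure $\rho$ on triples $(t,x,x')$ with $J_t^{k+1}x=J_t^{k+1}x'$. Its $(t,x)$ marginal and its $(t,x')$ marginal both equal $\lambda\times\mu_0$. We claim that $x=x'$ holds $\rho$-almost everywhere. Suppose not.

If $x\neq x'$, then $f_{x'-x}$ has a zero of some exact order $p$ at $t$. We have $k+1\le p\le d-1$, because $J_t^d$ is invertible. Also, for each $x'\in X_0$ there is a nonnegative multiple $\alpha$ of $1/16$ such that $\underline d_\mu(x')\le\alpha+1/16$, and either $\alpha=0$ or $\alpha<\underline d_\mu(x')\le k$.

There are only countably many choices of $(p,\alpha,R)$. Using (F3), we can therefore fix one choice, with $\nu=\mu|_{F_{\alpha,R}}$, and a Borel set $\Sigma$ with $\rho(\Sigma)>0$ on which

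$$
J_t^p(x'-x)=0,\qquad |f^{(p)}_{x'-x}(t)|\ge\frac1R,\qquad |x|\le R,\qquad x'\in F_{\alpha,R},\qquad \underline d_\nu(x')\le\alpha+\frac1{16}. \tag{4}
$$

Here $\alpha=0$ or $\alpha<k\le p-1$. The constants below do not depend on the scale $\delta$ or on the triple.

*Step 2: choice of a scale.* For $\delta=2^{-j}$, consider the triples in $\Sigma$ with

$$
\nu(B(x',\delta))\ge\delta^{\alpha+1/8}. \tag{5}
$$

By the last condition in (4), each triple in $\Sigma$ satisfies (5) for infinitely many $j$. So the $\rho$-measures of these sets have an infinite sum, and they exceed $2j^{-2}$ for infinitely many $j$. Take such a $j$, as large as needed. By inner regularity there is a compact set $\Sigma_j\subset\Sigma$ on which (5) holds, with $\rho(\Sigma_j)\ge2j^{-2}$.

Partition $[0,1]$ into intervals of a common length $h\in[\sqrt\delta/2,\sqrt\delta]$. For each interval $I$ of the partition, put

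$$
T(x,I)=\{t\in I:\ (t,x,x')\in\Sigma_j\text{ for some }x'\}.
$$

These sets depend measurably on $x$, since the projection of $\Sigma_j$ to $(t,x)$ is compact. Call $(t,x,x')\in\Sigma_j$ *rich* if $\lambda(T(x,I))\ge hj^{-2}$ for the interval $I$ containing $t$.

For fixed $x$, the times that occur in triples that are not rich have total length at most $j^{-2}$. The $(t,x)$ marginal of $\rho$ is $\lambda\times\mu_0$, so those triples have $\rho$-measure at most $j^{-2}$. Hence the rich triples have $\rho$-measure at least $j^{-2}$.

*Step 3: a rich triple produces a heavy ball.* Fix a rich triple $(t,x,x')$ with $t\in I$. Consider two triples $(t_1,x,x_1)$ and $(t_2,x,x_2)$ in $\Sigma_j$ with $t_1,t_2\in I$. By (4), $f^{(p-1)}_{x_2-x}(t_2)=0$. Taylor expansion at $t_1$ then gives, for large $j$,

$$
\big|f^{(p-1)}_{x_1-x_2}(t_2)\big|=\big|f^{(p-1)}_{x_1-x}(t_2)\big|\ \ge\ \frac{|t_1-t_2|}{R}-O\big(|t_1-t_2|^2\big)\ \ge\ \frac{|t_1-t_2|}{2R}.
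$$

The left side is $O(|x_1-x_2|)$. Thus $|x_1-x_2|\ge b_1|t_1-t_2|$ for a constant $b_1>0$.

Since $\lambda(T(x,I))\ge hj^{-2}$, the set $T(x,I)$ contains at least $b_2j^{-2}\delta^{-1/2}$ times $t_i$ that are $3\delta/b_1$-separated, for a constant $b_2>0$. Choose $x_i$ with $(t_i,x,x_i)\in\Sigma_j$. The balls $B(x_i,\delta)$ are pairwise disjoint. By (5), each has $\nu$-measure at least $\delta^{\alpha+1/8}$.

The function $f_{x_i-x}$ vanishes to order $p$ at $t_i$. So its derivatives of order at most $p-2$ have size $O(|t-t_i|^2)=O(\delta)$ at $t$. That is, $|J_t^{p-1}(x_i-x)|=O(\delta)$. This is trivially true when $p=1$, where $J_t^0$ is the zero map. Also $J_t^{p-1}x=J_t^{p-1}x'$. Therefore, for a constant $K$, the map $J_t^{p-1}$ sends every ball $B(x_i,\delta)$ into $B(J_t^{p-1}x',K\delta)$. For large $j$ we obtain

$$
(J_t^{p-1}\nu)\big(B(J_t^{p-1}x',K\delta)\big)\ \ge\ b_2\,j^{-2}\,\delta^{\alpha+1/8-1/2}\ \ge\ \delta^{\alpha-1/4}. \tag{6}
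$$

*Step 4: the contradiction.* Apply Lemma 6.1 with $\ell=p-1$ and $\beta=\alpha-1/4$. By (6), every rich triple has $(t,x')\in H_\delta$. The $(t,x')$ marginal of $\rho|_\Sigma$ is at most $\lambda\times\nu$. Hence

$$
j^{-2}\le(\lambda\times\nu)(H_\delta)\le C\,2^{-\varepsilon j}
$$

for infinitely many $j$, which is impossible. This proves the claim of Step 1.

Almost all the conditional measures are therefore point masses. So there is a Borel map $\Phi$ with $\Phi(t,J_t^{k+1}x)=x$ for $(\lambda\times\mu_0)$-almost every $(t,x)$. For almost every $t$, the set

$$
\Omega_0=\{x\in X_0:\ \Phi(t,J_t^{k+1}x)=x\}
$$

has full $\mu_0$-measure, and $J_t^{k+1}$ is injective on it.

*Step 5: the high dimensional part.* The complement of $X_0$ is covered by the countably many sets $F_{\alpha,R}$ with rational $\alpha\in(k,k+1)$. Let $\nu$ be the restriction of $\mu$ to one of them. Apply Lemma 6.1 with $\ell=k+1$, $K=1$ and some $\beta\in(k,\alpha)$.

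By the Borel-Cantelli lemma, almost every $(t,x)$ lies in only finitely many $H_\delta$. So for almost every $t$, the measure $J_t^{k+1}\nu$ has lower local dimension at least $\beta$ almost everywhere. By (F2), it gives no mass to any set of dimension at most $k$.

Fix $t$ for which this holds for all these $\nu$, and for which Step 4 applies. By (F1), $J_t^{k+1}X_0$ lies in a Borel set $Y$ of dimension at most $k$. Then

$$
\Omega_1=\{x\notin X_0:\ J_t^{k+1}x\notin Y\}
$$

contains $\mu$-almost every point outside $X_0$.

Now let $X$ have dimension at most $k$. We may assume it is Borel. By (F2), $\mu(X\setminus X_0)=0$, so $\Omega=\Omega_0\cup(\Omega_1\setminus X)$ has full measure. Suppose $x\in X\cap\Omega$ and $x'\in\Omega$ have the same image. Then $x\in\Omega_0$, so the common image lies in $Y$. This forces $x'\in\Omega_0$, and hence $x=x'$. ∎

**Theorem 6.3 (Theorem 3.1 in the main paper).** *Under Assumptions A, B and C, the equalities (2) hold, and $x$ is $P$-almost surely a Borel function of $Ax$.*

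*Proof.* Let $\mu=\frac12(P+Q)$, and let $X$ be a Borel set of dimension at most $k$ with $P(X)=1$. Fix one pair $(a,L)=(a_i,L_i)$. We first find a Borel set $\Omega^{(i)}$ of full $\mu$-measure such that

$$
x\in X\cap\Omega^{(i)},\quad x'\in\Omega^{(i)},\quad Ax=Ax'\quad\Longrightarrow\quad a^\top e^{sL}(x-x')=0\ \text{ for all } s. \tag{7}
$$

*Step 1: averaging along the flow.* Let $w$ be the standard Gaussian density on $\mathbb R$, and set $\bar\mu=\int (e^{sL}\mu)\,w(s)\,ds$. Since $w>0$, every map $e^{tL}$ preserves the null sets of $\bar\mu$.

We claim that $\mu\ll\bar\mu$. Suppose $\bar\mu(E)=0$. Let $Z$ be the set of $x$ for which $\{s:e^{sL}x\in E\}$ has positive length. This set is Borel and invariant under the flow, and $\mu(Z)=0$ by Fubini's theorem. Every orbit meets $E\setminus Z$ in a null set of times. Since $\mu$ is spread along $L$, we get $\mu(E\setminus Z)=0$, and so $\mu(E)=0$.

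*Step 2: moving a good time to zero.* Let $V$ be the span of all the vectors $(L^\top)^ja$, let $d=\dim V$, and let $\pi$ be the orthogonal projection onto $V$. The vectors with $j<d$ form a basis of $V$. If $d\le k+1$, Assumption B gives (7) with $\Omega^{(i)}=\mathbb R^n$.

Otherwise, take $\gamma(t)=e^{tL^\top}a$. This is a nondegenerate curve in $V$, and

$$
J_t^{k+1}\pi e^{-tL}x=(a^\top L^jx)_{0\le j\le k}. \tag{8}
$$

By Theorem 3.2 there is a time $t$ at which $J_t^{k+1}$ is $k$-faithful for $\pi\bar\mu$. Let $\Omega'\subset V$ be the set that Definition 3.2 provides for $\pi e^{-tL}X$, and put $\Omega^{(i)}=e^{tL}\pi^{-1}(\Omega')$. By Step 1 this set has full measure for $\bar\mu$, and hence for $\mu$.

Let $x,x'$ be as in (7). By Assumption B and (8), the points $\pi e^{-tL}x$ and $\pi e^{-tL}x'$ have the same image under $J_t^{k+1}$. By faithfulness they are equal. Taking inner products with $e^{(s+t)L^\top}a\in V$ gives (7).

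*Step 3: equality of the divergences.* Let $\Omega=\bigcap_i\Omega^{(i)}$ and $S=X\cap\Omega$. By (7) and Assumption A, if $x\in S$, $x'\in\Omega$ and $Ax=Ax'$, then $x=x'$. In particular $A$ is injective on $S$. By the Lusin-Souslin theorem, $AS$ is Borel and $A|_S$ has a Borel inverse $\Psi$, which we extend by zero. Since $P(S)=1$, this is the required map.

Choose $\phi=dP/d\mu$ to vanish outside $S$. Define $\tilde\phi=\phi\circ\Psi$ on $AS$, and $\tilde\phi=0$ elsewhere. Since $\Omega\cap A^{-1}(AS)=S$, we have $\phi=\tilde\phi\circ A$ on $\Omega$. It follows that $\tilde\phi=d(AP)/d(A\mu)$. Changing variables in (1) gives (2). ∎

**Lemma 6.2.** *There is a real $m\times n$ matrix $A_0$ with $\bigcap_{g\in G^\circ}\ker(A_0g)=\{0\}$ if and only if $m\ge c^\circ$.*

The necessity is due to Tachella et al. (2023). We include both directions for completeness.

*Proof.* Given $A_0$, the map $u\mapsto(g\mapsto A_0gu)$ embeds $\mathbb C^n$ equivariantly in $m$ copies of the right regular representation of $G^\circ$. By the Peter-Weyl theorem, the $j$th irreducible representation occurs there $ms_j$ times. So $c_j\le ms_j$ for all $j$.

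Conversely, if $m\ge c^\circ$, such an embedding exists, with values in continuous functions. Evaluating it at the identity gives a complex matrix $A_0$ with the stated property. Then some $n\times n$ minor of a finite stack of the matrices $A_0g$ is nonzero. This minor is a nonzero polynomial in the entries of $A_0$, so it is also nonzero at some real matrix. ∎

**Corollary 6.1 (Corollary 3.1 in the main paper).** *A $k$-lossless operator exists with at most $\lceil c^\circ\rceil\binom{k+q}{q}$ rows, and with at most $c^\circ(k+1)$ rows if $G^\circ$ is abelian. In the translation model, the operator (3) is $k$-lossless.*

*Proof.* Invariant distributions are spread along every $L\in\mathfrak g$, so it suffices to arrange Assumptions A and B. Take $A_0$ with $\lceil c^\circ\rceil$ rows from Lemma 6.2, and consider all pairs $(a,L)$ where $a^\top$ is a row of $A_0$ and $L\in\mathfrak g$. The exponential map of a compact connected Lie group is onto. So the subspaces $\{u:a^\top e^{tL}u=0\text{ for all }t\}$ have trivial intersection, and finitely many of them already do. This gives Assumption A.

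For fixed $a$ and $j$, the vector $a^\top L^j$ is a homogeneous polynomial of degree $j$ in the $q$ coordinates of $L$. Let the rows of $A$ be the coefficients of these polynomials for $j\le k$. There are at most $\binom{k+q}{q}$ of them for each $a$, and Assumption B holds.

If $G^\circ$ is abelian, it is a torus and $c^\circ$ is an integer. Choose $L$ whose one-parameter subgroup is dense in $G^\circ$. By continuity, this single $L$ and the rows of $A_0$ satisfy Assumption A. So we can stack $A_0,A_0L,\dots,A_0L^k$. In the translation model, $A_0x=x(0)$ and $L=\partial_\omega$ give (3). ∎

**Corollary 6.2 (Corollary 3.2 in the main paper).** *For a $k$-lossless operator, selection from $s$ measurements achieves the stated total variation bound.*

*Proof.* Apply the minimum distance estimator (Devroye & Lugosi, 2001, Chapter 6) to $AQ_1,\dots,AQ_M$. It returns $\widehat Q$ with

$$
\operatorname{TV}(AP,A\widehat Q)\le3\min_i\operatorname{TV}(AP,AQ_i)+2\Delta,
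$$

where $\Delta$ is the largest error of the empirical measure over at most $M^2$ fixed sets. Hoeffding's inequality bounds $\Delta$, and (2) removes $A$ from each distance. ∎

**Theorem 6.4 (Theorem 4.1 in the main paper).** *In the translation model with $N\ge k$: (a) if $m<c(k+1)$, there are invariant distributions on disjoint spheres of dimension at most $k$ whose images are arbitrarily close in TV and JSD; (b) if $m<c\lfloor k/2\rfloor$, there are mutually singular, compactly supported, invariant distributions of dimension at most $k$ with equal images.*

*Proof.* We use only signals that depend on the first spatial coordinate $z$.

(a) Choose a set of $k+1$ frequencies in $\{-N,\dots,N\}$ that is symmetric about $0$. The real signals with these frequencies form a space of dimension $c(k+1)>m$, so one of them, $u\ne0$, lies in $\ker A$. Let $S$ be the span of the translates of $u$. Its complexification is spanned by the Fourier components of $u$, so $1\le\dim S\le k+1$.

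Let $P_r$ be the uniform distribution on the sphere of radius $r$ in $S$. It is invariant and has dimension at most $k$, and different radii give disjoint supports. If $AS=\{0\}$, all the $AP_r$ coincide.

Otherwise, $A|_S$ is the orthogonal projection onto a proper subspace of $S$, followed by an isomorphism onto $AS$. So $AP_1$ has a Lebesgue density on $AS$, and $AP_r$ is its dilation by $r$. Dilation is continuous in $L^1$, so $\operatorname{TV}(AP_1,AP_r)\to0$ as $r\to1$. Finally, $\operatorname{JSD}\le(\log2)\operatorname{TV}$ by convexity of the integrand in (1).

(b) Let $r=\lfloor k/2\rfloor$. The complex signals $v=\sum_{j=1}^r v_je^{ijz}$ with $v_j\in\mathbb C^c$ form a space of complex dimension $cr>m$. Choose $v\ne0$ with $Av=0$. Its real and imaginary parts lie in $\ker A$. They are linearly independent, because $v$ and $\bar v$ have disjoint spectra.

Let $S$ be the span of the real and imaginary parts of the terms $v_je^{ijz}$. It is invariant and $\dim S\le k$. Let $W$ be the orthogonal complement of $S\cap\ker A$ in $S$. Then $\dim W\le\dim S-2$.

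The group acts on $S$ through a circle, so the cone $\mathcal C=\bigcup_g gW$ is a polynomial image of the product of a circle and $W$. It is therefore semialgebraic of dimension at most $\dim S-1$, and some nonzero real polynomial $\theta_0$ on $S$ vanishes on it. With $dg$ denoting Haar measure, the polynomial

$$
\theta(\xi)=\int_G\big[\theta_0(g\xi)^2+\theta_0(-g\xi)^2\big]\,dg
$$

is nonzero, even and invariant, and it vanishes on $W$.

Let $\psi\neq0$ be a smooth, radial, compactly supported real function on $S$, and put $h=\theta(i\nabla)\psi$. Then $h$ is real, invariant and compactly supported. Its Fourier transform is $\theta\widehat\psi$, which vanishes on $W$ but not identically. In particular $h\ne0$ and $\int_S h=0$.

The Fourier transform of the image of $h\,dx$ under $A$, evaluated at $\eta\in\mathbb R^m$, is $\widehat h$ evaluated at the projection of $A^\top\eta$ onto $S$. That projection lies in $W$, so the image measure is zero. The normalized positive and negative parts of $h\,dx$ are the required $P$ and $Q$. ∎

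**Proposition 6.1 (Proposition 4.1 in the main paper).** *If $m<c^\circ$, there are mutually singular invariant $P,Q$, each supported on finitely many orbits, with $AP=AQ$.*

*Proof.* By Lemma 6.2 there is $u\ne0$ with $Agu=0$ for all $g\in G^\circ$. Write $G$ as a finite union of cosets $G^\circ g_i$, and set $u_i=g_i^{-1}u$. Let $\sigma$ be the convolution, over all $i$, of the signed measures $2\delta_0-\delta_{u_i}-\delta_{-u_i}$, where $\delta_x$ is the point mass at $x$.

If $g\in G^\circ g_i$, then $Agu_i=0$, so $Ag$ maps the $i$th factor to the zero measure. Hence $(Ag)\sigma=0$ for every $g\in G$. The average $\bar\sigma=\int_G g\sigma\,dg$ is invariant, is supported on finitely many orbits, has total mass zero, and satisfies $A\bar\sigma=0$.

It remains to check that $\bar\sigma\ne0$. The Fourier transform

$$
\widehat\sigma(\xi)=\prod_i\big(2-2\cos\langle\xi,u_i\rangle\big)
$$

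is continuous, nonnegative and not identically zero. Its average over $G$, which is the Fourier transform of $\bar\sigma$, is therefore not identically zero. Take $P$ and $Q$ to be the normalized positive and negative parts of $\bar\sigma$. ∎
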